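\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A Computational Dichotomy for Estimating\\ Perturbed Utility Models with a Known Perturbation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a Perturbed Utility Model (PUM) with a known perturbation, Fenchel--Young estimation is a convex problem, whereas maximum likelihood need not be. We determine how much accuracy tractability costs. The setting has a fixed number of alternatives, correct specification, bounded attributes and parameters, and a choice map that is H\"older continuous with exponent $\alpha$. Accuracy is the mean error in predicted probabilities under the worst attribute distribution. Up to logarithms and polynomial factors in the number of attributes, $N$ observations give error $N^{-1/2}$ for maximum likelihood and $N^{-\alpha/(2+2\alpha)}$ for the Fenchel--Young estimator.

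Whether this gap can be closed in polynomial time depends on the \emph{demand type}, the set of directions in which probability is allowed to move. For every finite type, a new layered Fenchel--Young estimator attains the rate $N^{-1/2}$, with a polynomial factor whose degree grows linearly in the number of alternatives. Additive random-utility models have finite type, as do additive, tree-structured, overlapping-nest, and quadratic perturbations. In contrast, if learning parity with noise is hard, every infinite type contains a model for which no polynomial-time method improves on the Fenchel--Young exponent. Under that assumption, with three or more alternatives, the Fenchel--Young rate $N^{-1/4}$ is the best polynomial-time rate over strongly convex perturbations.

\medskip
\noindent\textbf{Keywords:} Discrete choice models; Perturbed utility models; Fenchel--Young estimation; Demand types; Computational complexity
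\end{abstract}

\section{Introduction}

The Multinomial Logit (MNL) model has a concave log-likelihood, so its statistically efficient estimator is also easy to compute \citep{mcfadden}. Perturbed Utility Models (PUMs) allow much richer substitution patterns by replacing the entropy that generates MNL with a general convex function \citep{mf,fis}. Their likelihoods can be non-concave, and accuracy and tractability may then conflict.

\citet{lyl} ask how such flexible models can keep the computational advantages of MNL. They propose the Fenchel--Young (FY) loss of \citet{blondel}, which is convex in the utility parameters for every fixed perturbation. They prove that the FY estimator is root-$N$ normal for a fixed attribute distribution with nonsingular expected curvature. This leaves open how much is lost relative to maximum likelihood, and whether another tractable estimator could avoid the loss.

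The loss becomes visible when a guarantee must hold uniformly over attribute distributions. For a strongly convex perturbation, the standard analysis of FY or matching losses bounds the mean error in predicted probabilities by order $N^{-1/4}$ \citep{ahw,kkks}. Root-$N$ bounds are available when the choice map is also strongly monotone \citep{agarwal,jn}, which excludes regions of inelastic demand. Maximum likelihood needs no such condition and attains $N^{-1/2}$ up to a logarithm. Convexity therefore appears to square the required sample size.

In this paper, we characterize when this cost is unavoidable. The number of alternatives is fixed, the perturbation is known and correctly specified, and attributes and parameters are bounded. The choice map is H\"older continuous with exponent $\alpha\in(0,1]$, where $\alpha=1$ corresponds to a strongly convex perturbation. Rates are stated up to logarithms and polynomial factors in the number of attributes. We classify PUMs by their \emph{demand type}, the set of directions along which probability may be reallocated. The notion adapts the demand types introduced by \citet{bk} for indivisible goods.

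For a finite demand type, we construct a polynomial-time estimator with error of order $N^{-1/2}$. It needs no identification condition, curvature lower bound, or log-concavity. The result covers additive random-utility models and the additive, tree-structured, and non-separable quadratic perturbations of \citet{lyl}, as well as overlapping nests. For each observation, the estimator sorts the substitution directions by the current uncertainty about utility along them. It then uses a separately rescaled FY moment condition for each layer of this ordering. The degree of the polynomial factor in its error bound grows linearly with the number of alternatives.

For an infinite demand type, we construct a single perturbation for which no polynomial-time method improves on the FY rate $N^{-\alpha/(2+2\alpha)}$. This result assumes the hardness of learning parity with noise \citep{bfkl}. The class of all PUMs has infinite type once there are three alternatives. For that class, the FY estimator is therefore rate optimal among all polynomial-time procedures, whether or not they are based on convex optimization.

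The closest algorithmic work concerns noisy halfspaces with two labels, where adaptive rescaling and cutting planes remove dependence on the margin \citep{bfkv,cohen,ckmy}. We borrow that strategy. The new difficulty is that one multinomial observation involves several scales, and errors at a coarse scale bias the moment conditions at finer scales. Grouping by scale also appears in the layered least-squares method of \citet{vy}. On the negative side, \citet{szb} derive cryptographic hardness from periodic, non-monotone links. \citet{dmrt} prove statistical-query lower bounds for three-label classifiers with a general noise matrix. Our hard models are gradients of convex functions, so they remain learnable in polynomial time, and the issue is the exact rate. Recent work on unknown multiclass links \citep{hty,bao} and on global optimization of the nested-logit likelihood \citep{pm} addresses different questions. To our knowledge, neither side of the dichotomy was previously known for three or more alternatives.

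Section~\ref{sec:model} introduces the model and demand types. Section~\ref{sec:rates} gives the benchmark rates and states the dichotomy. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat finite and infinite types, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in the Electronic Companion.

\section{Perturbed Utility Models and Demand Types}\label{sec:model}

\subsection{The Estimation Problem}

There are $K\ge2$ alternatives. Let $\Delta$ be the probability simplex, and let $H:=\{v\in\R^K:\one^\top v=0\}$. Vector norms are Euclidean. A perturbation $\Lambda:\Delta\to\R\cup\{+\infty\}$ is proper, closed, and strictly convex on its effective domain. Its surplus function and choice map are
\[
\Omega(V):=\max_{q\in\Delta}\{\ip qV-\Lambda(q)\},\qquad p(V):=\nabla\Omega(V),
\]
and $p(V)$ is the unique maximizer. We call an evaluation of $p$ a \emph{forward solve}.

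\begin{assumption}[Continuity]\label{as:holder}
For known $\alpha\in(0,1]$ and $L\ge1$, and all $V,V'\in\R^K$,
\[
\|p(V)-p(V')\|\le L\|V-V'\|^\alpha .
\]
\end{assumption}

For $\alpha=1$, this is equivalent to $(1/L)$-strong convexity of $\Lambda$. It holds for MNL, Sparsemax, the Cauchy model, and every tree-structured perturbation with strongly convex leaf terms.

\begin{assumption}[Sampling]\label{as:data}
The observations $(X_n,Y_n)$, $n=1,\dots,N$, are independent copies of $(X,Y)$. Here $X\in\R^{K\times d}$ has Frobenius norm at most one, $Y$ is a vertex of $\Delta$, and $\E[Y\mid X]=p(X\beta_0)$ for some $\beta_0$ with $\|\beta_0\|\le1$. We take $d,N\ge2$.
\end{assumption}

The distribution of $X$ is otherwise arbitrary. Other bounds on $X$ and $\beta_0$ can be absorbed into $L$ by rescaling $\Lambda$. A procedure returns a predictor $\hat p$, usually of the form $\hat p(X)=p(X\hat\beta)$. Its error is
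\[
\Err:=\E\,\|\hat p(X)-p(X\beta_0)\|,
\]
where the expectation covers the sample, any randomization, and a new draw of $X$. For fixed $K$, this is equivalent to mean total variation distance. The \emph{worst-case error} is the supremum of $\Err$ over the distributions in Assumption~\ref{as:data}.

A procedure may depend on $\Lambda$, and it runs in polynomial time if its cost is polynomial in $N$ and $d$. Our upper bounds count arithmetic operations and forward solves; Remark~\ref{rem:precision} discusses finite precision. Our lower bound applies to all randomized Boolean circuits of polynomial size that read the data and values of $p$ to polynomially many bits.

\subsection{Demand Types}

\begin{definition}[Demand Type]\label{def:type}
Let $\D$ be a set of unit vectors that spans $H$. Two vectors $\eta,\zeta\in\R^K$ are \emph{aligned} if $\ip c\eta\ip c\zeta\ge0$ for every $c\in\D$. A PUM has \emph{type $\D$} if
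\begin{equation}\label{eq:type}
\ip{p(V+\eta)-p(V)}{\zeta}\ge0
\quad\text{for all $V$ and all aligned $\eta,\zeta$.}
\end{equation}
\end{definition}

For finite $\D$, Farkas' lemma gives a direct interpretation. The response $p(V+\eta)-p(V)$ must be a nonnegative combination of the vectors $\ip c\eta c$, $c\in\D$. Thus probability moves only along directions in $\D$, each oriented so that it gains from the utility change $\eta$.

Enlarging $\D$ weakens the requirement. When $\D$ is the whole unit sphere of $H$, Eq.~\eqref{eq:type} reduces to monotonicity of $p$ and holds for every PUM. This sphere is infinite exactly when $K\ge3$.

\subsection{Specific Instances}

\begin{proposition}[Models of Finite Type]\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $p_i(V)$ is the probability that $i$ maximizes $V_i+\epsilon_i$, where the shock vector has a fixed joint distribution and ties have probability zero at every $V$. Then the model has type $\{(e_i-e_j)/\sqrt2:i\ne j\}$.
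\item[(b)] Suppose the perturbation is $\Lambda(q)=\sum_{s=1}^S\Phi_s(a_s^\top q)$ for convex functions $\Phi_s:\R\to\R\cup\{+\infty\}$. Then the model has a finite type that depends only on $a_1,\dots,a_S$.
\end{enumerate}
\end{proposition}

Part (b) uses the decomposition into elementary vectors of \citet{rock69}; see \citet{gv} for the network case. Taking the $a_s$ to be indicators of sets of alternatives covers additive, tree-structured, and overlapping-nest perturbations. A spectral decomposition covers quadratic perturbations. In particular, a finite type may contain models with complementary alternatives.

The next lemma produces models of any prescribed type. Write $[f]_\alpha$ for the H\"older constant of a scalar function $f$.

\begin{lemma}[Ridge Construction]\label{lem:ridge}
Let $c_l\in\D$, and let $f_l:\R\to\R$ be nondecreasing, for countably many $l$. Suppose $\sum_l\sup|f_l|\le1/(2K)$ and $\sum_l[f_l]_\alpha\le1$. Then
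\begin{equation}\label{eq:ridge}
p(V)=\frac{\one}{K}+\sum_l f_l(\ip{c_l}V)\,c_l
\end{equation}
is the choice map of a PUM of type $\D$. It satisfies Assumption~\ref{as:holder} with $L=1$, and all its probabilities are at least $1/(2K)$. If the $c_l$ with strictly increasing $f_l$ span $H$, then the perturbation is continuously differentiable on the relative interior of its domain.
\end{lemma}

\section{Attainable Rates of Estimation}\label{sec:rates}

\subsection{Maximum Likelihood and Fenchel--Young Benchmarks}

The FY estimator minimizes
\[
\mathcal J_N(\beta):=\frac1N\sum_{n=1}^N\{\Omega(X_n\beta)-Y_n^\top X_n\beta\}
\]
over the unit ball. We maximize the likelihood over the same ball. Define
\[
\nu:=\frac{\alpha}{2+2\alpha}\in(0,\tfrac14].
\]
The following bounds use standard arguments and are included for comparison.

\begin{proposition}[Benchmark Rates]\label{prop:bench}
Under Assumptions~\ref{as:holder} and~\ref{as:data}, the following hold with positive constants $C,C'$ that depend only on $K,L,\alpha$.
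\begin{enumerate}
\item[(a)] Maximum likelihood has $\Err\le C\sqrt{d\log N/N}$.
\item[(b)] Any minimizer of $\mathcal J_N$ to accuracy $N^{-1/2}$ has $\Err\le CN^{-\nu}$. Such a point can be computed in polynomial time.
\item[(c)] Every type contains a model satisfying Assumption~\ref{as:holder} such that, for all large $N$, the FY estimator has worst-case error at least $C'N^{-\nu}$, and every procedure has worst-case error at least $C'N^{-1/2}$.
\end{enumerate}
\end{proposition}

Part (c) is compatible with the asymptotic normality theorem of \citet{lyl}, because the least favorable attribute distribution changes with $N$.

\subsection{The Dichotomy}

The negative half of our result uses a standard assumption from cryptography \citep{bfkl}. For $s\in\{0,1\}^D$, a \emph{noisy parity sample} is a pair $(x,b)$. The vector $x$ is uniform on $\{0,1\}^D$, and $b$ equals $x^\top s\bmod2$, flipped independently with probability $1/4$.

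\begin{assumption}[Hardness of Learning Parity with Noise]\label{as:lpn}
For every constant $C$ and all sufficiently large $D$, no randomized circuit of size $D^C$, given noisy parity samples for a uniform secret $s$, predicts $x^\top s\bmod2$ at a new uniform $x$ with probability at least $3/4$.
\end{assumption}

Call an exponent $\gamma$ \emph{tractable} for $(\D,\alpha)$ if the following holds. Every PUM of type $\D$ that satisfies Assumption~\ref{as:holder} with exponent $\alpha$ has a polynomial-time procedure with worst-case error at most $Cd^CN^{-\gamma}$ for all $d$ and $N$. The constant $C$ may depend on the model. Let $\gamma^*(\D,\alpha)$ be the supremum of the tractable exponents.

\begin{theorem}[Computational Dichotomy]\label{thm:main}
Fix $K\ge2$, a type $\D$, and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\D$ is finite, then $\gamma^*(\D,\alpha)=1/2$.
\item[(b)] If $\D$ is infinite and Assumption~\ref{as:lpn} holds, then $\gamma^*(\D,\alpha)=\alpha/(2+2\alpha)$, and the FY estimator attains this exponent.
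\end{enumerate}
\end{theorem}

\begin{proof}
For finite $\D$, Theorem~\ref{thm:finite} below attains every $\gamma<1/2$, and Proposition~\ref{prop:bench}(c) excludes $\gamma>1/2$. For infinite $\D$, Proposition~\ref{prop:bench}(b) attains $\nu$, and Theorem~\ref{thm:hard} below excludes every larger exponent.
\end{proof}

\begin{table}[ht]
\centering
\caption{Worst-case rates over a demand type for strongly convex perturbations, up to logarithms and polynomial factors in $d$. The starred entry uses Assumption~\ref{as:lpn}.}
\medskip
\begin{tabular}{lccc}
\toprule
Demand type & Maximum likelihood & Fenchel--Young & Best in polynomial time\\
\midrule
Finite & $N^{-1/2}$ & $N^{-1/4}$ & $N^{-1/2}$\\
Infinite & $N^{-1/2}$ & $N^{-1/4}$ & $N^{-1/4}$ (*)\\
\bottomrule
\end{tabular}
\end{table}

\section{Solution Approach for Finite Demand Types}\label{sec:finite}

The FY moment condition detects a probability error only through its inner product with the utility error. This product can be small for two reasons: the utility error may be short, or it may be nearly orthogonal to the probability error. Reweighting observations addresses the first problem. We address the second by splitting each observation into layers.

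Throughout this section, $\D$ is finite and $M:=|\D|$. Let $\kappa\ge1$ be the smallest constant such that
\begin{equation}\label{eq:kappa}
\|v\|\le\kappa\max_{c\in B}|\ip cv|
\quad\text{for all linearly independent $B\subseteq\D$ and $v\in\operatorname{span}B$.}
\end{equation}
This constant is finite because there are finitely many sets $B$. Set
\[
\rho:=\frac{(LN)^{-1/\alpha}}{2\kappa},\qquad
\tau:=\frac1{32Md^{3/2}},\qquad
m:=\lceil6\log_2N\rceil+2 .
\]

\subsection{Layers of an Observation}

The estimator maintains an ellipsoid $\mathcal E=\{\bar\beta+Au:\|u\|\le1\}$ of candidate parameters, with $A$ invertible. Given $X$, the remaining uncertainty about utility along $c\in\D$ is
\[
r(c):=\|A^\top X^\top c\|.
\]
Start from $S_0:=\{0\}$. For $j=1,\dots,K-1$, let $c_j$ minimize $r$ over $\D\setminus S_{j-1}$, breaking ties in a fixed order. Put $r_j:=r(c_j)$ and $S_j:=\operatorname{span}\{c_1,\dots,c_j\}$, and let $\Pi_j$ be the orthogonal projection onto $S_j$. Then $r_1\le\dots\le r_{K-1}$ and $S_{K-1}=H$. The construction and Eq.~\eqref{eq:kappa} give
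\begin{equation}\label{eq:greedy}
r(c)\ge r_j\quad(c\in\D\setminus S_{j-1}),\qquad
\|\Pi_jXAu\|\le\kappa r_j\|u\|\quad(u\in\R^d).
\end{equation}

Let $j_*$ be the number of indices with $r_j<\rho$. Utilities in these layers are already known accurately enough. Define weight matrices and seminorms by
\[
W_j:=\begin{cases}\Pi_j/r_j,&j>j_*,\\0,&j\le j_*,\end{cases}
\qquad
|z|_j:=\operatorname{dist}\bigl(z,S_{\max(j,j_*)}\bigr).
\]
All these objects depend on $X$ and $A$. The seminorm $|z|_j$ measures the part of an error $z$ that lies in layers coarser than $j$. In particular, $|z|_{K-1}=0$ for $z\in H$.

Call $\beta$ and $\beta'$ \emph{separated at $X$} if $|\ip c{X(\beta-\beta')}|\ge\tau r(c)$ for every $c\in\D$.

\begin{lemma}[Layer Inequalities]\label{lem:layer}
Let the PUM have type $\D$ and satisfy Assumption~\ref{as:holder}. For $\beta,\beta'\in\mathcal E$, put $\eta:=X(\beta-\beta')$ and $z:=p(X\beta)-p(X\beta')$. For $1\le j\le K-1$, define
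\[
s_j(\beta,\beta'):=\ip z{W_j\eta}+2\kappa|z|_j .
\]
Then:
\begin{enumerate}
\item[(i)] $s_j(\beta,\beta')\ge0$;
\item[(ii)] $s_j(\beta,\beta')\ge\tau|z|_{j-1}$ if $\beta$ and $\beta'$ are separated at $X$;
\item[(iii)] $\|z\|\le\kappa|z|_0+(\kappa+1)/N$.
\end{enumerate}
\end{lemma}

Thus each layer is monotone up to the error in coarser layers. The constants do not involve the ratios $r_{j+1}/r_j$, which may be arbitrarily large.

\subsection{The Layered Fenchel--Young Estimator}

For a batch of $n$ observations, define the layered moment and its population version by
\[
\hat g_j(\beta):=\frac1n\sum_{(X,Y)\text{ in the batch}}X^\top W_j\{p(X\beta)-Y\},
\qquad
g_j(\beta):=\E\bigl[X^\top W_j\{p(X\beta)-p(X\beta_0)\}\bigr].
\]
For $j=K-1$, this is the gradient of a reweighted FY objective. To obtain separation, we evaluate the moments at random test points
\begin{equation}\label{eq:test}
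\beta^{(a)}:=\bar\beta+Au_a,\qquad a=1,\dots,m,
\end{equation}
where the $u_a$ are independent and uniform on the ball of radius $1/(4d)$. Write
\[
G_j:=\max_a\|A^\top g_j(\beta^{(a)})\|,\qquad
R_j:=\max_a\E_X\,|p(X\beta^{(a)})-p(X\beta_0)|_j .
\]

\begin{lemma}[Propagation across Layers]\label{lem:recursion}
Suppose the conditions of Lemma~\ref{lem:layer} hold and $\beta_0\in\mathcal E$. For all $a$ and $j$,
\begin{equation}\label{eq:valid}
\ip{g_j(\beta^{(a)})}{\beta_0-\beta^{(a)}}\le2\kappa R_j .
\end{equation}
Moreover, with probability at least $1-N^{-2}$ over the test points,
\begin{equation}\label{eq:recursion}
R_{j-1}\le\frac m\tau\,(2G_j+6\kappa R_j)+\frac2N,\qquad j=1,\dots,K-1 .
\end{equation}
\end{lemma}

The lemma suggests checking the layers from coarse to fine. While the moments are small, Eq.~\eqref{eq:recursion} shows that the errors are small. At the first layer with a large moment, Eq.~\eqref{eq:valid} shows that this moment defines a valid cutting plane.

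The tuning constants are
\begin{gather*}
T:=\lfloor8d(d+1)\log(2N/\rho)\rfloor+1,\qquad n:=\lfloor N/T\rfloor,\qquad
\sigma:=4\kappa\sqrt{\log(mKN^2)/n},\\
\Gamma:=50\kappa md/\tau,\qquad \varepsilon_j:=\Gamma^{K-1-j}\sigma .
\end{gather*}

\begin{algorithm}[Layered Fenchel--Young Estimation]\label{alg}
If $N<T$, return $0$. Otherwise let $\mathcal E$ be the ball of radius $2$ about the origin, and repeat the following steps at most $T$ times.
\begin{enumerate}
\item Draw new test points as in Eq.~\eqref{eq:test}. Compute all $\hat g_j(\beta^{(a)})$ from $n$ unused observations.
\item Say that layer $j$ \emph{passes} if $\|A^\top\hat g_j(\beta^{(a)})\|\le20\kappa d\,\varepsilon_j$ for every $a$. If all layers pass, return $\beta^{(1)}$.
\item Otherwise take the largest $j$ that fails, and a moment $\hat g=\hat g_j(\beta^{(a)})$ that violates its bound. Replace $\mathcal E$ by the smallest ellipsoid containing
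\[
\bigl\{\beta\in\mathcal E:\ip{\hat g}{\beta-\bar\beta}\le\|A^\top\hat g\|/(2d)\bigr\}.
\]
\end{enumerate}
If no round returns a value, return $0$.
\end{algorithm}

Step 3 is the shallow-cut ellipsoid update, which has an explicit rank-one formula \citep{bgt}.

\begin{theorem}[Root-$N$ Estimation for Finite Types]\label{thm:finite}
Let the PUM have finite type $\D$, and let Assumptions~\ref{as:holder} and~\ref{as:data} hold. There is a constant $C$, depending only on $\D$, such that the output of Algorithm~\ref{alg} satisfies
\[
\Err\le C\,\bigl(d^{5/2}\log N\bigr)^{K-1}\,\frac{d\log(LN)}{\sqrt{\alpha N}} .
\]
For fixed $\D$, the algorithm uses $O(N\log N)$ forward solves and $O(Nd^2\log N)$ further arithmetic operations.
\end{theorem}

The exponent of $N$ does not depend on $\alpha$, although the FY exponent tends to zero with $\alpha$. The constant $L$ enters only through its logarithm, so very steep choice maps and wide utility ranges are allowed.

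\begin{remark}[Inexact Inputs]\label{rem:precision}
Suppose that $\E\|\E[Y\mid X]-p(X\beta_0)\|$ and the error of each forward solve sum to at most a known $\bar\varepsilon$. By Eq.~\eqref{eq:greedy}, this adds at most $\kappa\bar\varepsilon$ to the error in $A^\top\hat g_j$. The proof then applies with $\sigma+\kappa\bar\varepsilon$ in place of $\sigma$. In particular, the data and forward solves may be rounded to polynomially many bits. The ellipsoid updates can be rounded in the standard way \citep[Chapter~3]{gls}.
\end{remark}

\section{Computational Limits for Infinite Demand Types}\label{sec:infinite}

An infinite type contains pairs of directions $c,c'$ at arbitrarily small distance $\delta$. Move the utility vector along $c-c'$. The index $\ip cV$ rises at rate $\delta/2$, and $\ip{c'}V$ falls at the same rate. Probability may therefore move along $c$, then along $-c'$, then along $c$ again. H\"older continuity permits steps of order $\delta^\alpha$, and two consecutive steps cancel up to order $\delta^{1+\alpha}$.

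The choice probabilities then oscillate with amplitude of order $\delta^\alpha$ around a drift of order $\delta^{1+\alpha}$. The drift carries the information used by the FY estimator, and it is undetectable until $N$ is of order $\delta^{-2-2\alpha}$. At that sample size, the oscillation has amplitude of order $N^{-\nu}$. It is statistically visible, but it can encode a parity.

\begin{theorem}[Optimality of the Fenchel--Young Exponent]\label{thm:hard}
Let $\D$ be infinite and $\alpha\in(0,1]$. There is a single PUM of type $\D$ with the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:holder} holds with $L=1$, all choice probabilities are at least $1/(2K)$, and $\Lambda$ is continuously differentiable on the relative interior of its domain.
\item[(b)] Under Assumption~\ref{as:lpn}, there are no $C,\varepsilon>0$ for which a polynomial-time procedure has worst-case error at most $Cd^CN^{-\nu-\varepsilon}$ for all $d$ and $N$.
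\end{enumerate}
\end{theorem}

The perturbation does not depend on $N$ or $d$, and it satisfies both standing assumptions (A1) and (A2) of \citet{lyl}. The procedure in part (b) may be tailored to it and may return a predictor outside the model. Since all probabilities are bounded away from zero, the obstacle is unrelated to the singularity of the likelihood at sparse predictions.

\section{Concluding Remarks}\label{sec:conclusion}

For a known perturbation and a fixed number of alternatives, the demand type determines whether tractable estimation can match the exponent of maximum likelihood. For random-utility and nest-based models with a H\"older continuous choice map, it can, once the FY moments are separated by scale. For general perturbations on three or more alternatives, and assuming that noisy parities are hard to learn, the plain FY estimator already has the best tractable exponent.

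The results have several limits. The dichotomy concerns worst cases over a type, and it does not classify individual models that have no finite type. The bound in Theorem~\ref{thm:finite} is exponential in $K$, and we have not evaluated the algorithm numerically. Whether random-utility models admit a polynomial-time root-$N$ bound that is polynomial in both $K$ and $d$ remains open. Finally, Theorem~\ref{thm:finite} controls the mean probability error and does not give an excess Brier score of order $1/N$. The statistical-query lower bound of \citet{ddkwz} for noisy halfspaces suggests that such a strengthening fails even with two alternatives.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC-\arabic{equation}}
\begin{center}\Large\textbf{Electronic Companion}\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:examples}}

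\paragraph{Part (a).}
Let $\eta$ and $\zeta$ be aligned. For almost every shock, there is a unique choice $j$ at $V$ and a unique choice $i$ at $V+\eta$. If $i\ne j$, adding the two strict optimality inequalities gives $\eta_i>\eta_j$, and hence $\zeta_i\ge\zeta_j$. Taking the expectation of $\zeta_i-\zeta_j$ gives Eq.~\eqref{eq:type}.

\paragraph{Part (b).}
Append $e_1,\dots,e_K$ to the vectors $a_s$, each with the convex indicator of $[0,\infty)$ as its $\Phi_s$. Let $\D$ consist of the unit vectors on those subspaces $\{w\in H:a_s^\top w=0\text{ for }s\in I\}$ that are one-dimensional, where $I$ ranges over index sets. The set $\D$ is finite. It contains every $(e_i-e_j)/\sqrt2$, so it spans $H$.

Let $q=p(V)$ and $q'=p(V+\eta)$, and suppose $z:=q'-q\ne0$. Consider the cone of all $w\in H$ such that each $a_s^\top w$ is zero or has the same sign as $a_s^\top z$. This cone is polyhedral and pointed, and it contains $z$. Hence $z=\sum_l z_l$, where each $z_l\ne0$ lies on an extreme ray. Each $z_l$ is therefore a positive multiple of an element of $\D$.

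Every $a_s^\top z_l$ lies between $0$ and $a_s^\top z$. By convexity of each $\Phi_s$, the points $q+z_l$ and $q'-z_l$ belong to $\Delta$ and satisfy
\[
\Lambda(q+z_l)+\Lambda(q'-z_l)\le\Lambda(q)+\Lambda(q').
\]
Uniqueness of the two maximizers gives
\[
\ip V{z_l}<\Lambda(q+z_l)-\Lambda(q),\qquad
-\ip{V+\eta}{z_l}<\Lambda(q'-z_l)-\Lambda(q').
\]
Adding these shows that $\ip\eta{z_l}>0$. If $\zeta$ is aligned with $\eta$, then $\ip\zeta{z_l}\ge0$ for every $l$, so $\ip z\zeta\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:ridge}}

The map in Eq.~\eqref{eq:ridge} is the gradient of the convex function
\[
\Omega(V):=\frac{\one^\top V}K+\sum_l\int_0^{\ip{c_l}V}f_l(t)\,dt .
\]
Its coordinates sum to one and are at least $1/(2K)$, and its H\"older constant is at most one. If $\eta$ and $\zeta$ are aligned, every term
\[
\{f_l(\ip{c_l}{V+\eta})-f_l(\ip{c_l}V)\}\ip{c_l}\zeta
\]
is nonnegative. This gives Eq.~\eqref{eq:type}.

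Let $\Lambda:=\Omega^*$. This function is proper, closed, and convex, and $\Lambda^*=\Omega$. Its domain lies in the closure of the range of $p$, hence in $\Delta$. To check strict convexity, take distinct $q,q'$ in the domain, with midpoint $\bar q$. H\"older continuity gives $\Omega(V+h)+\Omega(V-h)\le2\Omega(V)+2\|h\|^{1+\alpha}$. Apply the Fenchel--Young inequality at $V+h$ and $V-h$, and take the supremum over $V$. This yields
\[
\Lambda(q)+\Lambda(q')\ge2\Lambda(\bar q)+\ip h{q-q'}-2\|h\|^{1+\alpha}.
\]
The right side exceeds $2\Lambda(\bar q)$ when $h$ is a small positive multiple of $q-q'$.

Under the last hypothesis, $\Omega$ is strictly convex on $H$. The conjugate of a finite strictly convex function is continuously differentiable on the interior of its domain \citep[Theorems~25.5 and~26.3]{rock70}. Applying this fact within $H$ proves the final claim. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}

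\paragraph{Part (a).}
We use a bracketing argument as in \citet{ws}. Let $\mathcal N$ be a net of the unit ball with radius $(LN^2)^{-1/\alpha}$ and $\log|\mathcal N|\le Cd\log N$. For $\beta\in\mathcal N$, define
\[
h(\beta):=1-\E\sum_i\sqrt{p_i(X\beta)p_i(X\beta_0)},\qquad
Z(\beta):=\prod_{n=1}^N\left(\frac{Y_n^\top p(X_n\beta)+N^{-2}}{Y_n^\top p(X_n\beta_0)}\right)^{1/2}.
\]
Then $\E Z(\beta)\le(1-h(\beta)+\sqrt K/N)^N\le e^{\sqrt K-Nh(\beta)}$.

Let $\tilde\beta$ be a net point nearest to the maximum likelihood estimator. Their choice probabilities differ by at most $N^{-2}$, so $Z(\tilde\beta)\ge1$. Therefore
\[
\E e^{Nh(\tilde\beta)}\le\sum_{\beta\in\mathcal N}e^{Nh(\beta)}\,\E Z(\beta)\le|\mathcal N|e^{\sqrt K}.
\]
Jensen's inequality gives $\E h(\tilde\beta)\le(\log|\mathcal N|+\sqrt K)/N$. The claim follows from $\E_X\|p(X\beta)-p(X\beta_0)\|^2\le8h(\beta)$.

\paragraph{Part (b).}
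The loss $V\mapsto\Omega(V)-Y^\top V$ is $\sqrt2$-Lipschitz. The contraction inequality of \citet{maurer} states that, for $\lambda$-Lipschitz functions $\ell_n$ and independent random signs $\epsilon_n,\epsilon_{ni}$,
\[
\E\sup_\beta\sum_n\epsilon_n\ell_n(X_n\beta)\le\sqrt2\,\lambda\,\E\sup_\beta\sum_{n,i}\epsilon_{ni}(X_n\beta)_i .
\]
Over the unit ball, the right side is at most $2\sqrt N$. By symmetrization, an $N^{-1/2}$-accurate minimizer $\hat\beta$ has expected excess FY risk at most $5/\sqrt N$.

Conditional on $X$, the excess risk at utility $V$ is
\[
F(V):=\Omega(V)-\Omega(V_0)-\ip{p(V_0)}{V-V_0}\ge0,\qquad V_0:=X\beta_0 .
\]
Its gradient is $z:=p(V)-p(V_0)$. For $z\ne0$ and $t\ge0$,
\[
0\le F(V-tz/\|z\|)\le F(V)-t\|z\|+\frac{Lt^{1+\alpha}}{1+\alpha}.
\]
Taking $t=(\|z\|/L)^{1/\alpha}$ gives $F(V)\ge\frac\alpha{1+\alpha}L^{-1/\alpha}\|z\|^{1+1/\alpha}$. Jensen's inequality now yields $\Err\le CN^{-\nu}$. Since $\mathcal J_N$ is convex and $\sqrt2$-Lipschitz, $O(N)$ averaged projected-gradient steps reach the required accuracy.

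\paragraph{Part (c).}
Fix $c\in\D$, and apply Lemma~\ref{lem:ridge} with the single function
\[
f(t):=(2K)^{-1}\sgn(t)\min(|t|,\tfrac14)^\alpha .
\]
Let $w:=N^{-1/(2+2\alpha)}$, which is at most $1/4$ for large $N$. Take $X=x\,ce_1^\top$ with $x$ uniform on $\{w,1\}$, and take $\beta_0=e_1/2$.

The objective $\mathcal J_N$ depends only on the first coordinate of $\beta$. Because $f(1)=f(1/2)$, its derivative when that coordinate equals $1$ is at most
\[
w^{1+\alpha}-U=N^{-1/2}-U,\qquad
U:=\frac1N\sum_nx_n\ip c{Y_n-p(X_n\beta_0)}.
\]
The summands of $U$ are bounded and centered, with variance at least $1/(4K)$. By the Berry--Esseen theorem, $U>N^{-1/2}$ with probability bounded away from zero. On this event, convexity forces $\hat\beta=e_1$. The error at $x=w$ is then $(2K)^{-1}(1-2^{-\alpha})N^{-\nu}$.

For the last claim, take $x=1$ and compare $\beta_0=e_1/8$ with $\beta_0=(1/8+N^{-1/2})e_1$. The two probability vectors differ by exact order $N^{-1/2}$, and the two sample distributions have bounded Kullback--Leibler divergence. Le Cam's two-point bound gives the result. \qed

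\subsection{Proof of Lemma~\ref{lem:layer}}

We use an elementary form of the bound of \citet{hoffman}. Consider a nonempty polyhedron in $H$ defined by equations and inequalities that compare $\ip c\zeta$, for vectors $c\in\D$, with numbers of absolute value at most $t$. If these vectors span $H$, the polyhedron has a vertex. At a vertex, $K-1$ linearly independent constraints are tight. By Eq.~\eqref{eq:kappa}, the vertex has norm at most $\kappa t$.

\paragraph{Parts (i) and (ii).}
If $j\le j_*$, then $W_j=0$ and $|z|_{j-1}=|z|_j$. Both claims hold because $\tau\le2\kappa$.

Let $j>j_*$. Put $\theta:=0$ for part (i) and $\theta:=\tau$ for part (ii). Let $\chi_c$ be the sign of $\ip c\eta$, with $\chi_c=1$ when this product is zero. Consider the polyhedron of $\zeta\in H$ such that
\[
\ip{c_i}\zeta=\ip{c_i}\eta\quad(i\le j),\qquad
\chi_c\ip c\zeta\ge\theta r_j\quad(c\in\D\setminus S_{j-1}).
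\]
It contains the projection of $\eta$ onto $H$; in part (ii), this follows from separation and Eq.~\eqref{eq:greedy}. Its constraint vectors include $c_1,\dots,c_{K-1}$. Since $\beta-\beta'=Au$ with $\|u\|\le2$, all right sides have absolute value at most $2r_j$. Hence the polyhedron contains a point $\zeta$ with $\|\zeta\|\le2\kappa r_j$. The equations imply $\Pi_j\zeta=\Pi_j\eta$.

Let $w$ be the unit vector in the direction of $(I-\Pi_{j-1})z$, or zero if that vector vanishes. Then $\zeta-\theta r_jw$ is aligned with $\eta$. Indeed, for $c\in\D\cap S_{j-1}$, its inner product with $c$ equals $\ip c\eta$. For every other $c\in\D$, we have $\chi_c\ip c{\zeta-\theta r_jw}\ge0$. Eq.~\eqref{eq:type} therefore gives
\[
\theta r_j|z|_{j-1}\le\ip z\zeta
=\ip z{\Pi_j\eta}+\ip{(I-\Pi_j)z}\zeta
\le\ip z{\Pi_j\eta}+2\kappa r_j|z|_j .
\]
Dividing by $r_j$ proves both parts.

\paragraph{Part (iii).}
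Put $\eta':=\eta-\Pi_{j_*}\eta$, where $\Pi_0=0$, and put $z':=p(X\beta'+\eta')-p(X\beta')$. By Eq.~\eqref{eq:greedy}, $\|\eta-\eta'\|\le2\kappa\rho$. Hence $\|z-z'\|\le L(2\kappa\rho)^\alpha=1/N$.

Consider the polyhedron of $\zeta\in H$ such that, for every $c\in\D$,
\[
\ip c\zeta=0\ \text{ if }\ip c{\eta'}=0,\qquad
\sgn(\ip c{\eta'})\ip c\zeta\ge1\ \text{ otherwise}.
\]
It contains a large multiple of the projection of $\eta'$ onto $H$. It therefore contains a point $\zeta$ with $\|\zeta\|\le\kappa$. This point is orthogonal to $S_{j_*}$, because $\ip{c_i}{\eta'}=0$ for $i\le j_*$.

For every unit vector $w$, the vector $\zeta-w$ is aligned with $\eta'$. Eq.~\eqref{eq:type} gives $\|z'\|\le\ip{z'}\zeta\le\kappa|z'|_0$. Replacing $z'$ by $z$ costs at most $(\kappa+1)/N$. \qed

\subsection{Proof of Lemma~\ref{lem:recursion}}

For $\beta,\beta'\in\mathcal E$, symmetry of $W_j$ gives
\begin{equation}\label{eq:means}
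\E_X\,s_j(\beta,\beta')=\ip{g_j(\beta)-g_j(\beta')}{\beta-\beta'}+2\kappa\,\E_X|p(X\beta)-p(X\beta')|_j .
\end{equation}
Since $g_j(\beta_0)=0$, Lemma~\ref{lem:layer}(i) yields Eq.~\eqref{eq:valid}.

Call $X$ \emph{good} if, for every $a$, some test point $\beta^{(a')}$ is separated at $X$ from both $\beta^{(a)}$ and $\beta_0$. Fix $X$ and $a$, and condition on $u_a$. A one-dimensional marginal of the uniform distribution on the unit ball has density at most $\sqrt d$. Thus, for $a'\ne a$, a fixed $\beta$, and $c\in\D$ with $r(c)>0$, the variable
\[
\ip c{X(\beta^{(a')}-\beta)}/r(c)
\]
has density at most $4d^{3/2}$. It lies in $(-\tau,\tau)$ with probability at most $8\tau d^{3/2}=1/(4M)$. Directions with $r(c)=0$ impose no condition.

Take a union bound over the $M$ directions and the two points $\beta^{(a)},\beta_0$. Each $a'\ne a$ is then suitable with probability at least $1/2$, independently of the others. So a fixed $X$ fails to be good with probability at most $m2^{1-m}\le2^{1-m/2}\le N^{-3}$. By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-2}$ over the test points, the set of $X$ that are not good has mass at most $1/N$. We work on this event.

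For good $X$, the triangle inequality and Lemma~\ref{lem:layer}(i)--(ii) give
\[
\tau\,|p(X\beta^{(a)})-p(X\beta_0)|_{j-1}
\le\sum_{a'=1}^m\bigl\{s_j(\beta^{(a)},\beta^{(a')})+s_j(\beta^{(a')},\beta_0)\bigr\}.
\]
The right side is nonnegative for every $X$. By Eq.~\eqref{eq:means},
\[
\E_X\,s_j(\beta^{(a)},\beta^{(a')})\le\frac{G_j}d+4\kappa R_j,\qquad
\E_X\,s_j(\beta^{(a')},\beta_0)\le\Bigl(1+\frac1{4d}\Bigr)G_j+2\kappa R_j .
\]
Since $d\ge2$, these bounds sum to at most $2G_j+6\kappa R_j$. The remaining values of $X$ contribute at most $\sqrt2/N$ to $R_{j-1}$. This proves Eq.~\eqref{eq:recursion}. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

We have $T\le Cd^2\log(LN)/\alpha$. If $N<T$, the claimed bound exceeds $\sqrt2$ for a suitable constant and holds trivially. Assume $N\ge T$, so that $n\ge N/(2T)$. Note that $\varepsilon_j\ge\sigma\ge4/\sqrt N$.

\paragraph{Step 1: Sampling error.}
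In any round, condition on the ellipsoid and the test points. By Eq.~\eqref{eq:greedy}, $A^\top\hat g_j(\beta^{(a)})$ is an average of $n$ independent vectors of norm at most $\sqrt2\kappa$, with mean $A^\top g_j(\beta^{(a)})$. Its expected distance from the mean is at most $\sqrt2\kappa/\sqrt n$. By the bounded-differences inequality, the distance exceeds this value by $t$ with probability at most $\exp(-nt^2/(4\kappa^2))$. Hence, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:noise}
\|A^\top(\hat g_j-g_j)(\beta^{(a)})\|\le\sigma\quad\text{for all $j$ and $a$.}
\end{equation}
There are at most $N$ rounds. With probability at least $1-2/N$, Eqs.~\eqref{eq:recursion} and~\eqref{eq:noise} therefore hold in every round that starts with $\beta_0\in\mathcal E$. We work on this event.

\paragraph{Step 2: Passing layers have small error.}
Consider a round with $\beta_0\in\mathcal E$. We claim that $R_j\le\varepsilon_j$ whenever all layers above $j$ pass. For $j=K-1$, this holds because $R_{K-1}=0$.

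Suppose $R_j\le\varepsilon_j$ and layer $j$ passes. Then $G_j\le20\kappa d\varepsilon_j+\sigma\le21\kappa d\varepsilon_j$. Eq.~\eqref{eq:recursion} gives
\[
R_{j-1}\le\frac m\tau(42\kappa d+6\kappa)\varepsilon_j+\frac2N\le\Gamma\varepsilon_j=\varepsilon_{j-1}.
\]
The claim follows by downward induction.

\paragraph{Step 3: Cuts preserve a neighborhood of $\beta_0$.}
Let $\mathcal U$ be the ball of radius $\rho/N$ about $\beta_0$. The initial ellipsoid contains $\mathcal U$. Suppose the current ellipsoid contains $\mathcal U$ and is cut with $\hat g=\hat g_j(\beta^{(a)})$. All layers above $j$ pass, so $R_j\le\varepsilon_j$.

We have $\|\hat g\|\le\sqrt2/\rho$, because $W_j$ has operator norm at most $1/\rho$. For $\beta\in\mathcal U$, Eqs.~\eqref{eq:valid} and~\eqref{eq:noise} give
\begin{align*}
\ip{\hat g}{\beta-\bar\beta}
&=\ip{\hat g}{\beta-\beta_0}+\ip{\hat g}{\beta_0-\beta^{(a)}}+\ip{\hat g}{Au_a}\\
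&\le\frac{\sqrt2}N+(2\kappa\varepsilon_j+2\sigma)+\frac{\|A^\top\hat g\|}{4d}\\
&\le5\kappa\varepsilon_j+\frac{\|A^\top\hat g\|}{4d}
\le\frac{\|A^\top\hat g\|}{2d}.
\end{align*}
The last step uses $\|A^\top\hat g\|>20\kappa d\varepsilon_j$. Thus the next ellipsoid also contains $\mathcal U$.

\paragraph{Step 4: Termination.}
Use coordinates in which $\mathcal E$ is the unit ball. The updated ellipsoid has one semi-axis of length $1-1/(2d+2)$ and $d-1$ semi-axes of length $\sqrt{(d^2-1/4)/(d^2-1)}$ \citep{bgt}. Each cut therefore multiplies the volume by at most
\[
\exp\Bigl(-\frac1{2(d+1)}+\frac3{8(d+1)}\Bigr)=\exp\Bigl(-\frac1{8(d+1)}\Bigr).
\]
After $T$ cuts, the volume would be smaller than that of $\mathcal U$. Hence all layers pass in some round.

In that round, Step 2 gives $R_0\le\Gamma^{K-1}\sigma$. Apply Lemma~\ref{lem:layer}(iii), and add the contribution of the exceptional event:
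\[
\Err\le\kappa\Gamma^{K-1}\sigma+\frac{\kappa+1}N+\frac{2\sqrt2}N .
\]
The stated bound follows from $\Gamma=1600\kappa Mm\,d^{5/2}$ and $\sigma\le Cd\log(LN)/\sqrt{\alpha N}$.

Each observation is used at most once. It requires $m$ forward solves and $O(d^2+md)$ other operations. Each of the at most $N$ rounds requires $O(md^2)$ further operations. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Step 1: Directions and utility paths.}
Let $c_*$ be an accumulation point of $\D$. Fix a sequence $(\ell_k)_{k\ge2}$ of positive integers that takes every value infinitely often. For each $k\ge2$, choose distinct $c_k,\tilde c_k\in\D$ within distance $1/8$ of $c_*$. With $\delta_1:=1$, choose them so close together that $\delta_k:=\|c_k-\tilde c_k\|$ satisfies
\[
\delta_k\le\delta_{k-1}/2,\qquad D_k:=\lceil\delta_k^{-1/\ell_k}\rceil\ge100K2^k .
\]
Then $D_k^{-\ell_k}\le\delta_k\le(D_k-1)^{-\ell_k}\le2/D_k$. Define
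\[
\xi_k:=\frac{c_k-\tilde c_k}{\delta_k},\qquad
w_k:=\frac{\delta_k}{2D_k^2},\qquad
a_k:=\frac{\delta_k^\alpha}{D_k^4},
\]
and the path
\[
V_k(t):=2^{-k}c_*+tD_k^{-2}\xi_k,\qquad 0\le t\le D_k .
\]
Since $\ip{c_k}{\xi_k}=-\ip{\tilde c_k}{\xi_k}=\delta_k/2$, a unit increase in $t$ raises $\ip{c_k}{V_k(t)}$ by $w_k$ and lowers $\ip{\tilde c_k}{V_k(t)}$ by $w_k$.

For every unit vector $c$ within distance $1/8$ of $c_*$,
\begin{equation}\label{eq:intervals}
\ip c{V_k(t)}\in I_k:=2^{-k}[3/4,\,9/8].
\end{equation}
The intervals $I_k$ are pairwise disjoint.

\paragraph{Step 2: The model.}
Let $\phi(x):=\min(\max(x,0),1)$. Define two nondecreasing staircases by
\begin{align*}
f_k(v)&:=a_k\sum_{\substack{1\le i\le D_k\\ i\text{ odd}}}
\phi\Bigl(\frac{v-\ip{c_k}{V_k(0)}}{w_k}-i+1\Bigr),\\
\tilde f_k(v)&:=-a_k\sum_{\substack{1\le i\le D_k\\ i\text{ even}}}
\phi\Bigl(\frac{\ip{\tilde c_k}{V_k(0)}-v}{w_k}-i+1\Bigr).
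\end{align*}
Each has absolute value at most $a_kD_k\le1/D_k$. Its increment over an interval of length $h$ is at most $a_k\min(h/w_k,D_k)\le a_kD_k(h/w_k)^\alpha$. Its H\"older constant is therefore at most $2/D_k$.

To obtain a differentiable perturbation, we also use the strictly increasing function
\[
f_0(v):=\sgn(v)\sum_{k\ge2}\delta_k^3\tanh\bigl(\max(|v|-2^{-k},0)\bigr).
\]
Its supremum norm and H\"older constant are at most $4\delta_2^3$. Moreover, $|f_0(v)|\le2\delta_k^3$ when $|v|\le2^{1-k}$.

Let $B\subseteq\D$ be a basis of $H$, and set
\[
p(V):=\frac\one K+\sum_{c\in B}f_0(\ip cV)c
+\sum_{k\ge2}\bigl\{f_k(\ip{c_k}V)c_k+\tilde f_k(\ip{\tilde c_k}V)\tilde c_k\bigr\}.
\]
The supremum norms, and also the H\"older constants, sum to at most $4K\delta_2^3+\sum_k4/D_k\le1/(2K)$. Lemma~\ref{lem:ridge} shows that this is a PUM of type $\D$ and proves part (a).

\paragraph{Step 3: Probabilities along a path.}
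Fix $k$. By Eq.~\eqref{eq:intervals}, the staircases with any other index are constant along $V_k$. At an integer $t\in[0,D_k]$, the two staircases with index $k$ contribute
\[
a_k\lceil t/2\rceil c_k-a_k\lfloor t/2\rfloor\tilde c_k
=a_k(t\bmod2)\,c_k+a_k\lfloor t/2\rfloor(c_k-\tilde c_k).
\]
The terms involving $f_0$ vary by at most $4K\delta_k^3$ along the path. Writing $\bar p_k:=p(V_k(0))$, we obtain
\begin{equation}\label{eq:parity}
\bigl\|p(V_k(t))-\bar p_k-a_k(t\bmod2)\,c_k\bigr\|
\le a_kD_k\delta_k+4K\delta_k^3
\le\frac{9K\delta_k^{1+\alpha}}{D_k}=:\omega_k .
\end{equation}

\paragraph{Step 4: Simulating choice data.}
Write $D=D_k$, and set $d:=D+1$ and $N:=\lfloor\delta_k^{-2-2\alpha}\rfloor$. For $s,x\in\{0,1\}^D$, define
\[
\beta_0:=\Bigl(\frac12,\frac{s}{2\sqrt D}\Bigr),\qquad
X(x):=\bigl[\,2^{1-k}c_*,\ \ 2D^{-3/2}\xi_kx^\top\bigr].
\]
Both have norm at most one, and $X(x)\beta_0=V_k(x^\top s)$. With $x$ uniform, this specifies a distribution satisfying Assumption~\ref{as:data}.

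Given a noisy parity sample $(x,b)$, form $X(x)$ and draw $Y$ with probability vector
\[
\bar p_k+a_k(2b-\tfrac12)\,c_k .
\]
This vector lies in $\Delta$ because $3a_k/2\le1/(2K)$. Since $\E[2b-\frac12\mid x]=x^\top s\bmod2$, Eq.~\eqref{eq:parity} shows that the simulated conditional probabilities are within $\omega_k$ of $p(X(x)\beta_0)$.

All model probabilities are at least $1/(2K)$. The Kullback--Leibler divergence of one simulated observation from a model observation is thus at most its chi-square divergence, which is at most $2K\omega_k^2$. By Pinsker's inequality, the two samples of size $N$ are within total variation distance
\[
\sqrt{KN}\,\omega_k\le9K^{3/2}/D .
\]
This tends to zero as $k\to\infty$, uniformly in $s$.

\paragraph{Step 5: Predicting the parity.}
Suppose a polynomial-time procedure has worst-case error at most $Cd^CN^{-\nu-\varepsilon}$. Choose an integer $\ell\ge4$ with $2\ell\varepsilon\ge C+5$. Let $k\to\infty$ through the indices with $\ell_k=\ell$. Then $N\le D^{4\ell}$, and
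\[
Cd^CN^{-\nu-\varepsilon}=O(D^C\delta_k^{\alpha+2\varepsilon})=O(\delta_k^\alpha D^{-5})=o(a_k),
\qquad
\omega_k/a_k=9K\delta_kD^3\to0 .
\]
Run the procedure on the simulated sample. At a new $x$, output $1$ if
\[
\ip{c_k}{\hat p(X(x))-\bar p_k}>a_k/2,
\]
and output $0$ otherwise. On a sample from the model, Markov's inequality and Eq.~\eqref{eq:parity} show that the output equals $x^\top s\bmod2$ with probability tending to one, uniformly in $s$. By Step 4, the same holds on the simulated sample.

It remains to check that this rule has circuits of size polynomial in $D$. Both $N$ and $d$ are polynomial in $D$. The nonzero entries of $X(x)$ and the two sampling distributions for $Y$ involve $O(K)$ real constants. These can be built into the circuit to any polynomial number of bits, with a negligible effect on the sample distribution.

The circuit can also answer a forward solve to $P$ bits, for any $P$ polynomial in $D$. The terms of $p$ with index $l$ have total size at most $2^{-l}$, so only $O(P)$ indices matter. Among them, a staircase whose height $\delta_l^\alpha D_l^{-3}$ is below $2^{-2P}$ can be dropped. For the others, $\log(1/\delta_l)$ and $\log D_l$ are $O(P)$, and the staircase is evaluated in closed form by division with remainder. Polynomially many stored bits therefore suffice.

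We have obtained polynomial-size circuits that predict noisy parities with probability above $3/4$ for infinitely many $D$. This contradicts Assumption~\ref{as:lpn} and proves part (b). \qed

\end{document}
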